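# The Limits of Adversarial Hybrid Reinforcement Learning When the Behavior Policy Holds Its Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhou, and Ji (2026) combine on-policy and off-policy feedback to obtain coverage-dependent regret bounds, assuming that the behavior policy draws fresh actions in each of the $T$ rounds. We determine how far their bounds extend when each draw is held for $L$ rounds. Throughout, losses are fixed in advance, and the behavior policy, $L$, and the transitions are known.

For bandits with $A$ arms, we characterize all achievable regret profiles with entries at least $\sqrt T$, up to logarithmic factors, for every behavior policy and every $L$. When $T\ge A^2$, it follows that $\widetilde\Theta(A^2)$ draws in total are necessary and sufficient to retain their bound for all behavior policies. With $A^2$ draws, off-policy feedback alone incurs regret $\Omega(T/A)$.

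For Markov Decision Processes (MDPs), we prove a contrasting lower bound. With $S\ge5$ states, two actions, horizon at least $2\log_2S$, and large $T$, the best possible bound exceeds theirs by a factor $\widetilde\Theta(\min\{\sqrt L,S^{1/4}\})$, however many draws are made.

## 1. Introduction

In hybrid reinforcement learning (RL), a learner observes its own trajectories and those of a behavior policy. When losses change arbitrarily, old trajectories say nothing about current losses, so the behavior policy has to run alongside the learner. Cheng et al. (2026) formalize this setting. For known transitions, they guarantee regret

$$\widetilde O\Big(\sqrt T\cdot\min\big\{HSA,\sqrt{H\,\mathcal C(\pi)}\big\}\Big)\tag{1}$$

against every policy $\pi$ simultaneously. Here $H$ is the horizon and $\mathcal C(\pi)$ is the coverage ratio. Multi-armed bandits (MABs) are the case $H=S=1$.

Their model requires the behavior policy to randomize afresh in every round. A deployed system may instead choose a configuration and keep it for an hour or a day. This leaves the law of each observation, and hence the coverage ratio, unchanged. It does change what can be learned, because the losses may move on the same time scale as the behavior.

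We let the behavior policy hold each draw for $L$ rounds, so that it makes $n=T/L$ independent draws. The *inflation factor* $\lambda^*$ is the smallest multiple of the expression in (1) that can still be guaranteed for every transition function and behavior policy of the given size. Running $L$ interleaved copies of the algorithm of Cheng et al. gives $\lambda^*=\widetilde O(\sqrt L)$ for large $n$. We determine when this can be improved.

- **Bandits.** With off-policy feedback alone, a factor $\sqrt L$ is necessary. For hybrid feedback, we prove a lower bound for every behavior policy and give an algorithm that matches it up to $O(\log^2(AT))$ on all regret profiles with entries at least $\sqrt T$. When $T\ge A^2$, the inflation factor depends, up to logarithms, only on $A$ and $n$. Hybrid feedback can then be polynomially better than both of its components.
- **MDPs.** We construct a deterministic two-action MDP, with a uniform behavior policy that covers every policy, in which this gain disappears. For $S\ge5$, $H\ge2\log_2S$, and large $T$, it is optimal up to logarithms either to interleave or to discard the off-policy feedback.

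Table 1 summarizes the results.

| Setup | On-Policy | Off-Policy | Hybrid |
|---|---|---|---|
| MAB | $A^{1/4}$ | at least $\sqrt L$ | $1+\big(A^2/(A+n)\big)^{1/4}$ |
| MDP (Known Transition) | $S^{1/4}$ | at least $\sqrt L$ | $\min\{\sqrt L,S^{1/4}\}$ |

*Table 1.* Inflation factors, with constants and logarithms omitted. The On-Policy and Hybrid columns are tight. The MAB row assumes $T\ge A^2$. The MDP row assumes $A=2$, $S\ge5$, $H\ge2\log_2S$, and that $T$ exceeds a sufficiently large polynomial in $H$ and $S$.

## 2. Related Work

**On-Policy RL** with unequal guarantees was studied for bandits by Lattimore (2015), who showed that regret $B$ against one arm forces regret of order $AT/B$ against another. Our hybrid lower bounds use his way of charging exploration to a favored comparator. Müller et al. (2025) study a related trade-off against a mixed baseline.

**Off-Policy RL** under adversarial losses was introduced by Gabbianelli et al. (2023) and extended to MDPs by Bacchiocchi et al. (2024). Both assume fresh behavior randomness in every round. Hiding a gap behind noise shared by all arms is familiar from bandits with switching costs (Cesa-Bianchi et al., 2013). Our MDP construction replaces that noise by random potential-based shaping (Ng et al., 1999).

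**Hybrid RL** in the adversarial setting is due to Cheng et al. (2026), who combine single-feedback learners using CORRAL (Agarwal et al., 2017). Degenne et al. (2018) study free side observations in stochastic bandits. Thune and Seldin (2018) use a second observation to cancel a common shift in the losses, as we do, but their learner chooses that observation. We know of no earlier characterization of adversarial hybrid learning with held behavior actions.

## 3. Multi-Armed Bandits

### 3.1. Preliminaries of Adversarial MAB

**Interaction Protocol.** There are $A\ge2$ arms and $T\ge2$ rounds. Losses $\ell_t\in[0,1]^A$ are fixed before play. The rounds form $n=T/L$ consecutive blocks of length $L$. For each block, the behavior policy independently draws an arm $\beta\sim\mu$ and plays it throughout the block. The learner knows $\mu$, $L$, and $T$.

**Feedback.** After playing $a_t$, the learner receives on-policy feedback $\ell_t(a_t)$, off-policy feedback $(\beta,\ell_t(\beta))$, or both (hybrid feedback). The model of Cheng et al. is $L=1$.

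**Regret.** For a distribution $\pi$ over arms, let

$$R(\pi)=\sup_{\ell_1,\dots,\ell_T}\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\langle\pi,\ell_t\rangle\big).$$

We write $R(a)$ when $\pi$ is concentrated on $a$, and call $(R(a))_a$ the *regret profile*.

**Additional Notations.** The coverage ratios are $C_a=1/\mu_a\in[1,\infty]$ and $\mathcal C(\pi)=\sum_a\pi(a)C_a$. We write $b^+=\max\{1,b\}$. The letter $c$ denotes a positive universal constant that may change between occurrences.

### 3.2. MAB with Off-Policy Feedback

**Theorem 1.** *For every $\mu$ and all distinct arms $a,a'$, any algorithm with only off-policy feedback satisfies*

$$\max\{R(a),R(a')\}\ge c\min\{T,\sqrt{LC_aT}\}.$$

Taking $\mu_a=\mu_{a'}=1/2$ gives inflation $\Omega(\sqrt L)$. For fixed $n$, the regret is linear in $T$.

The analysis of Cheng et al. inherits its coverage-dependent guarantee from an off-policy base learner, so it is subject to this limit. This raises the following question:

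> Can the two kinds of feedback together give a guarantee that neither gives alone, and how many behavior draws does that take?

### 3.3. MAB with Hybrid Feedback

#### 3.3.1. Lower Bound and Main Results

The answer involves an exploration budget $b_a\ge0$ for each arm. Define

$$\Gamma(C,b)=\min\Big\{\frac{T}{b^+},\ \sqrt{CT}+\frac{LC}{b^+}\Big\}.$$

**Theorem 2** (Lower bound). *Fix $\mu$ and $L$. Suppose an algorithm with hybrid feedback has $R(a)\le r_a$ for all $a$, where $\min_ar_a\ge\sqrt T$. Then there is $b\in[0,\infty)^A$ with*

$$\|b\|_1\le5\min_ar_a\qquad\text{and}\qquad r_a\ge c\,\Gamma(C_a,b_a)\quad\text{for all }a.$$

**Theorem 3** (Matching upper bound). *For every $\mu$, $L$, and $b\in[0,\infty)^A$, Algorithm 1 with hybrid feedback ensures*

$$R(a)=O\Big(\log^2(AT)\,\big(\Gamma(C_a,b_a)+\|b\|_1\big)\Big)\quad\text{for all }a.$$

Together, these theorems characterize the achievable profiles with entries at least $\sqrt T$, up to $O(\log^2(AT))$. The only cost of holding is the term $LC_a/b_a^+$. It reflects the roughly $LC_a$ rounds that the behavior policy takes to visit arm $a$ once.

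**Corollary 1.** *In MABs with hybrid feedback and $T\ge A^2$,*

$$\lambda^*=\widetilde\Theta\bigg(1+\Big(\frac{A^2}{A+n}\Big)^{1/4}\bigg).$$

For example, take $A=T^{2/5}$ and $L=T^{1/5}$. Each kind of feedback alone loses a factor $\Omega(T^{1/10})$ relative to (1), while hybrid feedback loses only logarithms.

*Remark 1.* At $L=1$, Theorem 2 shows that the term $A\sqrt T$ in (1) cannot be reduced to $\sqrt{AT}$, a possibility raised by Cheng et al. That case is essentially the argument of Lattimore (2015). Our contribution is the dependence on $L$.

#### 3.3.2. Challenge and Insights

Importance weighting is inaccurate when the behavior policy sees either all of a block or none of it. Our algorithm therefore does not try to estimate every arm's total loss. It runs an on-policy *core* learner and places side bets on arms that appear to beat the core.

Suppose arm $a$ gains $W$ on the core, spread over many blocks. Betting on $a$ while the behavior policy plays it earns about $\mu_aW$. These earnings can pay for an exploration budget of $\mu_aW$ in the core, after which the regret against $a$ is about $T/(\mu_aW)$. The two contributions balance at $W=\sqrt{C_aT}$.

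The gain could instead be concentrated in a few blocks that the behavior policy misses. To detect this, we audit each block at a random resolution. A block with gain $X$ is then noticed with probability about $|X|/W$. Fine resolutions are rarely drawn, so the audits cost only about $LC_a/W$.

#### 3.3.3. Our Design

Let $\Lambda=20\ln(AT)$. An arm is a *candidate* if $LC_a\le T$. For candidates, define an initial scale and a prize by

$$W_a=\Lambda^2\big(\sqrt{C_aT}+LC_a/b_a^+\big),\qquad p_a=\mu_aW_a/\Lambda .$$

**Core.** The core maintains a growing list of *members*. Member $j$ has an arm $a(j)$, a fee $F_j\ge2$, and a score $y(j)$ that starts at zero. In round $t$, the core computes

$$v_t=\arg\max_{q}\Big\{\langle q,y_t\rangle+\sum_jF_j\ln q_j\Big\}$$

over distributions on its members, and draws $j_t\sim v_t$.

With probability $1/2$, the round is a *core round*: the learner plays $a(j_t)$ and sets $\hat g_t=2\ell_t(a(j_t))$. In other rounds, $\hat g_t=0$. The update is

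$$y_{t+1}(j)=y_t(j)+\hat g_t-\tilde\ell_t(j),\qquad \tilde\ell_t(j)=\mathbf 1\{j=j_t\}\frac{F_j}{v_t(j)}\big(e^{\hat g_t/F_j}-1\big).$$

Define $\hat x_t(a)=\hat g_t-\ell_t(a)\in[-1,2]$.

**Trials.** Each candidate $a$ undergoes consecutive *trials*, each with a scale $W$. A *piece* is a nonempty intersection of a trial with a block. In every block we draw $\xi$ uniformly from $[0,1)$, and let $\xi_a$ be the fractional part of $\xi+\sum_{a'<a}\mu_{a'}$. A trial uses three kinds of monitors.

| Monitor | Lifetime | Resolution $M$ |
|---|---|---|
| Follower | the whole trial | $\mu_aW$ |
| Sentinel | one piece | $3W$ |
| Auditor | one piece | $3(\xi_a+\mu_a)W$ |

Each monitor records one increment $z_t$ per round. The follower uses off-policy feedback to record $z_t=\mathbf 1\{\beta=a\}\hat x_t(a)$.

A sentinel or auditor with $M<2L$ *probes* arm $a$, by playing it, with probability $\gamma(M)=12\Lambda L/M^2$. It records $z_t=\hat g_t-I_t\ell_t(a)/\gamma(M)$, where $I_t$ indicates its own probe. If $M\ge2L$, it is *idle*: $\gamma(M)=0$, $z_t=0$, and it places no bets.

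A monitor *signals* positively if the sum of its increments is at least $3M$, and negatively if the sum is at most $-3M$.

**Bets.** Each non-idle monitor computes, from its own past increments,

$$w_t=e^{-\Lambda}\prod_{t'<t}\Big(1+\frac{\Lambda z_{t'}}M\Big),\qquad s_t=\frac{p_a}{M}\cdot\frac{w_t}{1+w_t}.$$

A sentinel or auditor *bets* by playing $a$ with additional probability $s_t$. The follower bets with probability $\rho_t(a)s_t$. Here $\rho_t(a)=\mu_a$ in the first round of a block, and $\rho_t(a)=\mathbf 1\{\beta=a\}$ afterwards.

---

**Algorithm 1** Hybrid Learning with Held Behavior Actions

**Initialization.** Add each arm with $b_a\ge2$ to the core with fee $b_a$. Add one further member with an arbitrary arm and fee $2$. Start a trial at scale $W_a$ for each candidate.

**For** $t=1,\dots,T$:

1. If a block begins, draw $\xi$. Start a sentinel and an auditor for each new piece.
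2. Lay out consecutive intervals in $[0,1]$, with lengths equal to the probabilities above. Use this order, with arms ordered by index in each group: the core round, sentinel probes, auditor probes, bets.
3. Draw $j_t\sim v_t$ and an independent uniform $u_t$. If $u_t$ falls in a probe or bet for arm $a$, play $a$. Otherwise play $a(j_t)$.
4. Update the core and all monitors.
5. End each trial whose sentinel signals. If $t$ ends a block, also end each remaining trial whose follower or auditor signals.
6. If any signal that ended a trial is positive, *promote* its arm: add a member with fee $2p_a/\Lambda$, and stop that arm's trials. Otherwise *reject* the ended trial and start another at scale $\frac{10}{9}W$.

---

*Remark 2* (Sources of the components). The core is a biased log-barrier method (Agarwal et al., 2017; Foster et al., 2020) with a growing set of experts (Mourtada & Maillard, 2017). The bets use Prod against a baseline (Cesa-Bianchi et al., 2007; Sani et al., 2014). Spending earlier gains on exploration appears in Wu et al. (2016), and Zhang (2026) uses subroutines that earn credit against a main learner. The audits draw on multi-scale change detection (Auer et al., 2019), priority sampling (Duffield et al., 2007), and systematic sampling (Madow, 1949).

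## 4. Markov Decision Process

### 4.1. Preliminaries of Adversarial MDP

We consider $T$ episodes of horizon $H$, with $S$ states, $A$ actions, and a fixed initial state. Transitions are known and may depend on the step. Losses $\ell_{t,h}(s,a)\in[0,1]$ are fixed in advance.

**Feedback.** At the start of each block, one action is drawn from $\pi^{\rm B}_h(\cdot\mid s)$ independently for every $(h,s)$. The behavior policy uses these actions for $L$ episodes. After each episode, the learner observes its own trajectory and the behavior trajectory, with their losses.

**Regret and Coverage.** As before, $R(\pi)$ is the worst-case expected regret against a Markov policy $\pi$. If $q^\pi$ and $q^{\rm B}$ are the occupancy measures of $\pi$ and $\pi^{\rm B}$, then

$$\mathcal C(\pi)=\sum_{h,s,a}\frac{q^\pi_h(s,a)}{q^{\rm B}_h(s,a)}\ge H.$$

### 4.2. Lower Bound via Random Potentials

In a bandit, a sample from the core cancels any shift shared by all arms. In an MDP, the adversary can add a separate shift at one point of each route and subtract it later on that route. These shifts do not change the route's total loss, but they obscure every partial observation of it. A sample from another route cannot cancel them.

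**Theorem 4.** *Let $S\ge5$, $H\ge2\log_2S$, and $T\ge S^2$, and put $\bar H=H/\log_2S$. There is a deterministic MDP with two actions and at most $S$ states such that, under the uniform behavior policy:*

1. *Every policy has $\mathcal C(\pi)\le4HS$, and some policy $\pi_0$ has $\mathcal C(\pi_0)\le4H$.*
2. *For every $L$ and $B>0$, any algorithm with hybrid feedback and $R(\pi_0)\le B$ satisfies*

$$\max_\pi R(\pi)\ge c\min\Big\{\bar H\sqrt{\min\{L,S\}\,ST},\ \frac{\bar H^2ST}{B}\Big\}.$$

### 4.3. Matching Upper Bound

**Theorem 5.** *With known transitions and $T\ge(SA)^2$, an algorithm that knows $\pi^{\rm B}$ but uses only on-policy feedback achieves inflation $O((SA)^{1/4}\log T)$.*

**Corollary 2.** *Suppose transitions are known, $A=2$, $S\ge5$, $H\ge2\log_2S$, and $T$ exceeds a sufficiently large polynomial in $H$ and $S$. With hybrid feedback,*

$$\lambda^*=\widetilde\Theta\big(\min\{\sqrt L,S^{1/4}\}\big).$$

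Once $L\ge\sqrt S$, off-policy feedback improves this factor by at most logarithms, even as $n\to\infty$. In a bandit, $n=A^2$ already gives its full benefit.

## 5. Conclusion

We determined how the known-transition guarantees of Cheng et al. (2026) depend on fresh behavior randomness. In bandits with $T\ge A^2$, about $A^2$ draws are necessary and sufficient. In the two-action MDPs of Corollary 2, holding each draw for $L$ episodes has a multiplicative cost that no hybrid algorithm avoids.

Several questions remain open:

- What is the MDP inflation factor with many actions, or with a horizon shorter than $\log S$?
- Does Theorem 3 extend to an unknown behavior policy or to general mixing behavior processes?
- Which logarithmic factors are necessary, and do the upper bounds hold with high probability?

## References

- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. Corralling a band of bandit algorithms. *COLT*, 2017.
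- Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- Bacchiocchi, F., Stradi, F. E., Papini, M., Metelli, A. M., and Gatti, N. Online learning with off-policy feedback in adversarial MDPs. *IJCAI*, 2024.
- Cesa-Bianchi, N., Dekel, O., and Shamir, O. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Cheng, D., Zhou, X., and Ji, B. Hybrid reinforcement learning in adversarial Markov decision processes. *ICML*, 2026.
- Degenne, R., Garcelon, E., and Perchet, V. Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558, 2018.
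- Duffield, N., Lund, C., and Thorup, M. Priority sampling for estimation of arbitrary subset sums. *JACM*, 2007.
- Foster, D., Gentile, C., Mohri, M., and Zimmert, J. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- Gabbianelli, G., Neu, G., and Papini, M. Online learning with off-policy feedback. *ALT*, 2023.
- Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- Madow, W. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
- Mourtada, J. and Maillard, O.-A. Efficient tracking of a growing number of experts. *ALT*, 2017.
- Müller, A., Schneider, J., Skoulakis, S., Viano, L., and Cevher, V. Best of both worlds: Regret minimization versus minimax play. arXiv:2502.11673, 2025.
- Ng, A., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Sani, A., Neu, G., and Lazaric, A. Exploiting easy data in online optimization. *NeurIPS*, 2014.
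- Thune, T. and Seldin, Y. Adaptation to easy data in prediction with limited advice. *NeurIPS*, 2018.
- Weinberger, M. and Ordentlich, E. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
- Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. Conservative bandits. *ICML*, 2016.
- Zhang, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A. MAB

Our lower bounds draw a random loss sequence before play, independently of the behavior draws. Its average regret is at most the worst-case regret. We use the chain rule for KL divergence, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and

$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le6(p-q)^2\qquad\text{for }q\in[1/4,3/4].\tag{2}$$

Supporting lemmas are in Appendix C.

### A.1. MAB (Off-Policy)

*Proof of Theorem 1.* For each block $i$, draw an independent $\psi_i$ from the density in Lemma 1. Throughout that block, arm $a$ has loss $\frac12+\psi_i+\theta$, and every other arm has loss $\frac12+\psi_i$. Consider $\theta=\pm\varepsilon$, where $\varepsilon=\min\{1,\sqrt{C_a/n}\}/104$.

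The feedback is a function of $(\beta_i,\psi_i+\theta\mathbf 1\{\beta_i=a\})_{i\le n}$. By Lemma 1, its two laws are within total variation $52\varepsilon\sqrt{n/C_a}\le1/2$. If $N$ counts the learner's plays of $a$, then

$$R(a')+R(a)\ge\varepsilon\,\mathbb E_{+}N+\varepsilon(T-\mathbb E_{-}N)\ge\varepsilon T/2.\qquad\square$$

### A.2. MAB (Hybrid, Lower Bound)

*Proof of Theorem 2.* Let $a_0$ minimize $r_a$. Give budget $\sqrt T$ to $a_0$ and to the at most three arms with $C_a<4$. For these arms, $\Gamma\le\sqrt T\le r_a$. Give budget zero to every other arm with $r_a>T/144$. For these, $\Gamma\le T<144r_a$. Let $\mathcal U$ contain the remaining arms.

Under the null law $\mathbb P_0$, arms outside $\mathcal U$ have constant loss $1/2$. Each $a\in\mathcal U$ has independent Bernoulli losses with mean $\frac12+8r_a/T$. Define

$$b_a=\frac{8r_a}{T}\,\mathbb E_0[\text{number of learner plays of }a],\qquad a\in\mathcal U.$$

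The null regret against $a_0$ is $\sum_{a\in\mathcal U}b_a$, so this sum is at most $r_{a_0}$. Hence $\|b\|_1\le5r_{a_0}$.

Fix $a\in\mathcal U$ and write $r,b,C$ for its parameters. Note that $b\le r$. Let $m\in[144r,T]$ be a multiple of $L$. There are at least $T/(2m)$ disjoint windows of $m/L$ whole blocks. In one of them, the number $N$ of learner plays of $a$ satisfies

$$\mathbb E_0N\le\frac{mb}{4r}\le\frac m4 .$$

Define $\mathbb P_1$ by changing the mean of $a$ in this window to $\frac12-\delta$, where $\delta=36r/m\le1/4$. Under $\mathbb P_1$, the learner's expected loss is at least $T/2-\delta\mathbb E_1N$. The expected loss of $a$ is at most $T/2+8r-36r$.

Since $R(a)\le r$, we obtain $\mathbb E_1N\ge3m/4$, and thus $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/2$. By (2), each observed loss of $a$ in the window contributes at most $6(44r/m)^2$ to the KL divergence. We use two window lengths.

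**The whole horizon.** Take $m=T$. Under $\mathbb P_0$, the expected number of observations of $a$ is at most $Tb/(4r)+T/C$. Pinsker's inequality gives $rb/T+r^2/(CT)\ge c$, so

$$r\ge c\min\{T/b^+,\sqrt{CT}\}.\tag{3}$$

**A window that the behavior policy may miss.** Take $m=L\min\{n,\lfloor C/4\rfloor\}$, which is at least $\min\{T,LC\}/8$. We claim that

$$r\ge c\min\{T,LC\}/b^+.\tag{4}$$

This is immediate if $m<144r$. Otherwise, let $\mathbb P'$ use the changed mean only when the behavior policy never draws $a$ in the window. The opposite event has probability at most $1/4$. Therefore $\mathrm{TV}(\mathbb P',\mathbb P_1)\le1/4$ and $\mathrm{TV}(\mathbb P_0,\mathbb P')\ge1/4$.

Conditionally on all behavior draws, only the learner's own plays contribute to $\mathrm{KL}(\mathbb P_0\|\mathbb P')$. This divergence is thus $O((r/m)^2\mathbb E_0N)=O(rb/m)$. Pinsker's inequality proves (4).

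Adding (3) and (4) gives $r\ge c\,\Gamma(C,b)$. $\square$

### A.3. MAB (Hybrid, Upper Bound)

We prove Theorem 3. Fix the loss sequence. Let $\mathcal F_{t-1}$ contain the history before round $t$ and the current block's $\xi$. Define the advantage of $a$ over the core by

$$x_t(a)=\sum_jv_t(j)\ell_t(a(j))-\ell_t(a)=\mathbb E[\hat x_t(a)\mid\mathcal F_{t-1}].$$

Let $\alpha_t(a)$ be the total probability of probes and bets on $a$. The expected regret against $a$ equals

$$\mathbb E\sum_tx_t(a)-\mathrm{GAIN},\qquad \mathrm{GAIN}=\mathbb E\sum_t\sum_{a'}\alpha_t(a')x_t(a').\tag{5}$$

Every candidate satisfies

$$C_a\le T,\qquad W_a\le2\Lambda^2T,\qquad \mu_aW_a\ge\Lambda^2\sqrt{\mu_aT}\ge\Lambda^2\sqrt L.\tag{6}$$

#### A.3.1. Feasibility

Every increment satisfies $\Lambda z_t/M\ge-1/2$. For a follower, this follows from $z_t\ge-1$ and $M\ge\Lambda^2$. For a probing monitor, it follows from $z_t\ge-1/\gamma(M)\ge-M/(6\Lambda)$. Thus $w_t>0$ and $0\le s_t\le p_a/M$.

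Sentinels and auditors have $M\ge3\mu_aW_a$. By (6), $p_aM\ge3\Lambda^3L$, so $\gamma(M)\le p_a/M$.

The intervals $[\xi_a,\xi_a+\mu_a)$ are disjoint modulo one, and hence are disjoint subsets of $[0,2)$. Candidates have $\mu_a\ge1/T$, which gives

$$\sum_{a\text{ candidate}}\frac{\mu_a}{\xi_a+\mu_a}\le\int_0^2\frac{du}{\max\{u,1/T\}}=1+\ln(2T).$$

The follower bets have total probability at most $1/\Lambda$. All probes and bets together therefore have probability at most

$$\frac1\Lambda\Big(1+\frac23\big(2+\ln(2T)\big)\Big)\le\frac12 .$$

So the intervals in Algorithm 1 fit in $[0,1]$.

#### A.3.2. The Good Event

Let $\mathcal E$ be the event that both of the following hold at all times:

- Every monitor has $\sum z_t^2\le M^2/\Lambda$.
- Every sentinel and auditor has $|\sum z_t-\sum\hat x_t(a)|\le M$.

The sums run from the monitor's start. We show that

$$\mathbb P(\mathcal E^c)\le\frac1{6AT^2}.\tag{7}$$

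For a candidate, $n\mu_a\ge1$. By a Chernoff bound, the behavior policy plays it in at most $\Lambda\mu_aT$ rounds, except with probability $e^{-\Lambda}$. All its followers then have $\sum z_t^2\le4\Lambda\mu_aT\le M^2/\Lambda$, by (6).

An idle monitor satisfies both conditions because $|\sum\hat x_t(a)|\le2L\le M$.

For a probing monitor, condition on the history at its start and write $\gamma=\gamma(M)$. Its probe indicators, extended by fresh coins after it stops, are independent $\mathrm{Ber}(\gamma)$ variables. Since $\gamma L\ge3\Lambda$, it makes at most $2\gamma L$ probes except with probability $e^{-\Lambda}$. In that case,

$$\sum z_t^2\le4L+2L/\gamma\le6L/\gamma\le M^2/\Lambda.$$

The differences $z_t-\hat x_t(a)=\ell_t(a)(1-I_t/\gamma)$ are centered. Their absolute values and variances are at most $1/\gamma$. Since $M<2L$, Bernstein's inequality bounds the failure probability at each time by $2e^{-\gamma M^2/(4L)}\le2e^{-\Lambda}$.

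There are at most $2AT$ choices of arm, monitor type, and starting round. Hence $\mathbb P(\mathcal E^c)\le7AT^2e^{-\Lambda}$, which proves (7).

#### A.3.3. Bounding the Advantage within a Trial

Fix a candidate $a$, and write $\mu=\mu_a$ and $C=C_a$. Call a piece *closed* if its sentinel ends the trial, and *open* otherwise. Let $X$ be the sum of $\hat x_t(a)$ over the piece.

On $\mathcal E$, an open piece has $|X|\le12W$, since its sentinel has not signaled. A closed piece has $|X|\le12W+2\le14W$. If it is closed by a negative signal, then $X\le-6W$.

**Independence.** For a given block, let $\mathcal K$ consist of the history before the block, its variables $u_t$, and the independent seeds used to draw its $j_t$. Then $(\beta,\xi)$ for this block is independent of $\mathcal K$.

The core and sentinel intervals come first in the layout, and only sentinels end trials inside a block. By induction over its rounds, $\mathcal K$ therefore determines the core and all sentinels. In particular, it determines the pieces, their scales, their sums $X$, and whether they are closed.

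**A surrogate for each piece.** For a closed piece, set $U(x)=x$. For an open piece, let $M=3(\xi_a+\mu)W$ be its auditor's resolution and set

$$U(x)=C\,\mathbf 1\{\beta=a\}\,\mathrm{clip}(x)+12W\,\mathbf 1\{x\ge4M\}-6W\,\mathbf 1\{x\le-2M\}.$$

Here clip is the projection onto $[-6\mu W,12\mu W]$. Since $\xi_a$ is uniform given $\mathcal K$, every $x\le12W$ satisfies

$$\mathbb E[U(x)\mid\mathcal K]\ge\mathrm{clip}(x)+\max\{x-12\mu W,0\}-\max\{-x-6\mu W,0\}=x.$$

For $x>12W$, this conditional expectation is nonnegative. Also, $M\ge3\mu W$ implies $|U(x)|\le2C|x|$.

Give each piece a weight $\omega\in[0,1]$ that depends only on its scale. We have $\sum|X|\le2T$, and open pieces have $|X|\le12W$ on $\mathcal E$. The total contribution from $\mathcal E^c$ is thus at most $(4CT+2T)\mathbb P(\mathcal E^c)\le1/A$. For either sign,

$$\mathbb E\sum_{\rm pieces}\omega\cdot(\pm X)\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\rm pieces}\omega\,U(\pm X)\Big]+\frac1A.\tag{8}$$

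**Pathwise bounds.** On $\mathcal E$, we claim that each trial satisfies

$$\sum U(\pm X)\le27W,\qquad\text{and}\qquad\sum U(X)\le-3W\ \text{ if it is rejected}.\tag{9}$$

Every piece before the last is open and ends without a signal. Its auditor therefore certifies $|X|<4M$. The follower's sum lies in $(-3\mu W,3\mu W)$ before and after the piece, so clipping has no effect when $\beta=a$. These pieces together contribute at most $C$ times the follower's sum to $\sum U(X)$, which is less than $3W$.

The last piece contributes at most $24W$ if open and $14W$ if closed. The stopping rule is symmetric in sign, so the same argument applies to $-X$. This proves the first bound.

Now suppose that the trial is rejected. If the last piece is closed, it contributes at most $-6W$, and the second bound follows.

If the last piece is open, neither its auditor nor its follower signals positively. Hence $X<4M$, and the clipped terms of $U(X)$ over the whole trial sum to at most $3W$. There are two cases:

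- If the auditor signals negatively, then $X\le-2M$, which supplies the term $-6W$.
- If the follower signals negatively, the clipped terms already sum to at most $-3W$. Indeed, either the last increment is unclipped, or it contributes $-6W$ to a previous total below $3W$.

This proves (9).

**Advantage before promotion.** Suppose the trials have scales $W_a(10/9)^k$ for $k=0,\dots,J$. All but the last are rejected. On $\mathcal E$, their total surrogate is at most

$$27W_a(10/9)^J-3W_a\sum_{k<J}(10/9)^k=27W_a.$$

Let $\tau_a$ be the first round after promotion, or $T+1$ if there is none. Equation (8) gives

$$\mathbb E\sum_{t<\tau_a}x_t(a)\le27W_a+1.\tag{10}$$

#### A.3.4. Bounding GAIN

**Probes.** The total probe probability for arm $a$ is predictable and constant on each piece. Its conditional mean given $\mathcal K$ is a function $\bar\gamma(W)\le1$ satisfying

$$\bar\gamma(W)\le\frac{12\Lambda L}{9W^2}\Big(1+\int_0^1\frac{du}{(u+\mu_a)^2}\Big)\le\frac{8\Lambda LC_a}{3W^2}.$$

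The probes therefore contribute $\mathbb E\sum_{\rm pieces}\bar\gamma(W)X$ to GAIN. Apply (8) and (9) with the negative sign, and sum over the geometric scales. The contribution is at least

$$-\frac{720\Lambda LC_a}{W_a}-\frac1A\ge-\frac{720\,b_a^+}{\Lambda}-\frac1A.$$

If $b_a\le1$, then $\mu_aW_a\ge\Lambda^2L$, so there are no probes. Thus all probes together contribute at least $-O(1+\|b\|_1)$.

**Bets.** A probing monitor has $\mathbb E[z_t\mid\mathcal F_{t-1}]=x_t(a)$. A follower has $\mathbb E[z_t\mid\mathcal F_{t-1}]=\rho_t(a)x_t(a)$. In both cases, the monitor's bets contribute $\mathbb E\sum s_tz_t$ to GAIN.

The inequality $\ln(1+u)\le u$ gives

$$s_tz_t\ge\frac{p_a}\Lambda\ln\frac{1+w_{t+1}}{1+w_t}.$$

Telescoping shows that $\sum s_tz_t\ge-p_ae^{-\Lambda}$ always.

Suppose a monitor ends with a positive signal and $\mathcal E$ holds. Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, its final weight satisfies $\ln w\ge-\Lambda+3\Lambda-\Lambda=\Lambda$. It then earns $\sum s_tz_t\ge p_a-p_ae^{-\Lambda}$.

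Each arm has at most $3T$ monitors, and $\sum_ap_a\le2\Lambda T$. Define the expected total prize by $Q=\sum_ap_a\mathbb P(a\text{ is promoted})$. Combining the above with (7) gives

$$\mathrm{GAIN}\ge Q-O(\Lambda+\|b\|_1).\tag{11}$$

#### A.3.5. Core Regret

Let $\Phi_t$ be the maximum value in the definition of $v_t$. We claim that $\Phi_t\le0$ always. This holds initially. By Lemma 2, subtracting $\tilde\ell_t$ lowers the maximum by at least $\hat g_t$, while adding $\hat g_t$ to every score raises it by exactly $\hat g_t$.

Adding members with score zero also preserves the claim. Indeed, suppose a distribution assigns $\sigma q'$ to the old members, where $q'$ is a distribution and $0<\sigma\le1$. All logarithmic terms are nonpositive, so its objective is at most $\sigma$ times the old objective at $q'$.

There are at most $2A+1$ members. Fix a member $j$, give mass $1/(4AT)$ to every other member, and give the remaining mass, at least $1/2$, to $j$. Every score is at least minus the sum of its loss estimates. Thus $\Phi_{T+1}\le0$ implies

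$$y_{T+1}(j)\le2\ln(4AT)\sum_{j'}F_{j'}+\frac1{2AT}\sum_t\|\tilde\ell_t\|_1.$$

This also holds for a member that never joins, if its score is read as zero.

By Lemma 2 with $p=1/2$, each current member satisfies

$$\mathbb E[\tilde\ell_t(j)\mid\mathcal F_{t-1}]\le\ell_t(a(j))+2/F_j\le2.$$

Moreover, $2\ln(4AT)\le\Lambda/2$, and the expected total fee is at most $\|b\|_1+2+2Q/\Lambda$. If $j$ is present from round $\tau$ onward, it follows that

$$\mathbb E\sum_{t\ge\tau}x_t(a(j))\le\frac{2T}{F_j}+Q+O\big(\Lambda(1+\|b\|_1)\big).\tag{12}$$

#### A.3.6. Combining All Pieces Together

The term $Q$ in (12) cancels against (11) when both are substituted into (5).

If $b_a\ge2$, apply (12) to the initial member for $a$. Otherwise use $R(a)\le T$. In either case,

$$R(a)\le2T/b_a^++O\big(\Lambda(1+\|b\|_1)\big).$$

For a non-candidate, $\Gamma(C_a,b_a)=T/b_a^+$, so this suffices.

For a candidate, also apply (10), and apply (12) to its promoted member. That member's fee is $2p_a/\Lambda\ge2\sqrt{\mu_aT}\ge2$. We obtain

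$$R(a)\le27W_a+\sqrt{C_aT}+O\big(\Lambda(1+\|b\|_1)\big).$$

Taking the smaller bound, and using $\Gamma(C_a,b_a)+\|b\|_1\ge1$, proves Theorem 3. $\square$

### A.4. The Inflation Factor

*Proof of Corollary 1.* For the upper bound, set

$$\lambda=1+\Big(\frac{A^2}{A+n}\Big)^{1/4},\qquad b_a=\lambda\sqrt T\Big(\frac1A+\sqrt{\frac{\mu_a}A}\Big).$$

Then $\|b\|_1\le2\lambda\sqrt T$ and $\Gamma(C_a,b_a)\le A\sqrt T$. If $n\le A$, we also have $\Gamma(C_a,b_a)\le\sqrt{AC_aT}/\lambda\le\sqrt2\lambda\sqrt{C_aT}$. If $n>A$, use $\min\{T,LC_a\}\le\sqrt{LC_aT}$ to get

$$\Gamma(C_a,b_a)\le\sqrt{C_aT}\Big(1+\frac A{\lambda\sqrt n}\Big)\le3\lambda\sqrt{C_aT}.$$

Theorem 3 gives the bound for each arm. Jensen's inequality extends it to mixed comparators.

For the lower bound, suppose inflation $\lambda$ is achievable. Taking $\mu$ uniform on two arms, the $\Omega(\sqrt T)$ full-information lower bound (Cesa-Bianchi & Lugosi, 2006) gives $\lambda\ge c$. We may therefore assume $\lambda\ge1$, at the cost of a constant factor.

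Put $C=2(A+n)$ and give behavior probability $1/C$ to each of $A-1$ arms. The remaining arm has probability at least $1/2$. Apply Theorem 2 with $r_a=\lambda\sqrt{C_aT}$. Since $T\ge A^2$, one of the $A-1$ arms has $b_a^+\le15\lambda\sqrt T/A$. Since $LC\ge T$, this gives

$$\lambda\sqrt{CT}\ge cT/b_a^+\ge cA\sqrt T/\lambda.$$

Rearranging proves the claim. $\square$

## B. MDP (Known Transition)

### B.1. Lower Bound

*Proof of Theorem 4.* Set

$$d=\lfloor\log_2(S-1)\rfloor-1,\qquad K=2^d,\qquad m=\lfloor(H-d-1)/d\rfloor.$$

Then $d\ge1$, $S/5\le K\le(S-1)/2$, and $H\ge2d+1$. Consequently, $m\ge H/(6d)\ge\bar H/6$.

**Transitions.** The first action chooses between an absorbing safe state and a binary tree. The next $d$ actions traverse the tree and select one of $K$ routes.

Each route has $d$ stages of $m$ steps. The first action of a stage selects its *good* or *bad* track. The other actions in that stage have no effect. The state records the route and the most recently chosen track, and both tracks are available again at the next stage. After the last stage, the state stays fixed. Each step needs at most $2K+1\le S$ states.

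Under uniform behavior, every reachable $(h,s,a)$ has occupancy at least $1/(8K)$. Hence $\mathcal C(\pi)\le8KH\le4HS$ for all $\pi$. A policy $\pi_0$ that selects the safe state visits only triples with behavior occupancy at least $1/4$, so $\mathcal C(\pi_0)\le4H$.

**Losses.** Losses are zero outside the $dm$ stage steps. During those steps, the safe state has loss $1/2$ and bad tracks have loss $1$.

Route $k$ has a parameter $\theta_k\in\{-\varepsilon,\varepsilon\}$, where $\varepsilon\le1/32$. Independently for each route and block, draw potentials $\psi_1,\dots,\psi_{d-1}$ from the density in Lemma 1. Set $\psi_0=-\theta_k$ and $\psi_d=0$.

In each episode, the good track of stage $j$ receives one independent Bernoulli loss with mean

$$\tfrac12+\psi_j-\psi_{j-1}.$$

This loss is repeated on all $m$ steps of the stage.

The potentials telescope. Given the potentials, the policy $\pi_k$ that takes every good track of route $k$ has expected loss $m(d/2+\theta_k)$. Every other path on that route has at least this expected loss. The safe policy has loss $md/2$.

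**Reduction to testing.** Under $\mathbb P_0$, all parameters equal $\varepsilon$. Let $N_k$ count the learner's episodes on route $k$. Then $m\varepsilon\sum_k\mathbb E_0N_k\le B$. The route $k$ minimizing $\mathbb E_0N_k$ satisfies

$$\mathbb E_0N_k\le\min\Big\{\frac T2,\frac B{m\varepsilon K}\Big\}.$$

Let $\mathbb P_1$ change $\theta_k$ to $-\varepsilon$. If the two transcript laws are within total variation $1/4$, then

$$R(\pi_k)\ge m\varepsilon(T-\mathbb E_1N_k)\ge m\varepsilon T/4.\tag{13}$$

**Moving the signal away from the behavior policy.** In each block, the behavior policy repeats one trajectory. If that trajectory avoids route $k$, set $J=1$. Otherwise, let $J$ be its first stage with a bad track, or $J=d$ if there is none.

On route $k$, define

$$\tilde\psi_j=\psi_j+\theta_k\mathbf 1\{j<J\},\qquad j=0,\dots,d.$$

Then $\tilde\psi_0=\tilde\psi_d=0$, and the good track of stage $j$ has mean

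$$\tfrac12+\tilde\psi_j-\tilde\psi_{j-1}+\theta_k\mathbf 1\{j=J\}.\tag{14}$$

Let $G$ consist of the behavior trajectories of all blocks, the potentials on the other routes, and the variables $\tilde\psi$ on route $k$. We compare the laws of $G$, and then the transcript laws given $G$.

Each block shifts $J-1$ of the random potentials, and $\mathbb E[J-1]\le\frac1{2K}\sum_{j\ge1}2^{-j}=\frac1{2K}$. By Lemma 1, the two laws of $G$ are within total variation $52\varepsilon\sqrt{n/(2K)}$.

Formula (14) defines both conditional transcript laws for every $G$ in either support, with all means in $[1/4,3/4]$. These laws differ only in the good track of stage $J$ on route $k$.

The behavior policy observes this track only if it takes every good track of route $k$, which has probability $1/(2K^2)$. The learner observes it in at most $N_k$ episodes. By (2), the conditional KL divergence, averaged under $\mathbb P_0$, is at most

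$$24\varepsilon^2\Big(\mathbb E_0N_k+\frac T{2K^2}\Big).$$

The triangle inequality, Pinsker's inequality, and Jensen's inequality now bound the total variation between the transcript laws by

$$52\varepsilon\sqrt{\frac T{2LK}}+\sqrt{\frac{12\varepsilon B}{mK}+\frac{6\varepsilon^2T}{K^2}}.$$

This is at most $1/4$ if

$$\varepsilon=c\min\Big\{1,\sqrt{\frac{LK}T},\frac K{\sqrt T},\frac{mK}B\Big\}$$

for a sufficiently small $c$. The first entry is redundant because $T\ge K^2$. Substituting into (13) proves the theorem. $\square$

### B.2. On-Policy Upper Bound

*Proof of Theorem 5.* Index the reachable triples $(h,s,a)$ by $j$, and let $\mathcal Q$ be the occupancy polytope. Set $\lambda=(SA)^{1/4}$ and

$$F_j=\sqrt T\Big(\frac1{SA}+\frac{\sqrt{q_j^{\rm B}}}{\lambda}\Big)\ge1.$$

Use the notation of Lemma 2, starting from $y_1=0$. In episode $t$, play a policy whose occupancy is the maximizer $v_t$. Let $g_j$ be the observed loss at $j$, or zero if $j$ was not visited, and set $y_{t+1}=y_t-\tilde\ell_t$.

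By Lemma 2, the learner's total loss is at most $\Phi(0)-\Phi(y_{T+1})$. Bound the latter maximum from below using $q=(1-1/T)q^\pi+v_1/T$. The moment bound in Lemma 2, with $p=1$, yields

$$R(\pi)\le\ln T\sum_jF_j+T\sum_j\frac{q_j^\pi}{F_j}+2H.$$

Occupancies sum to one at each step. The Cauchy–Schwarz inequality therefore gives

$$\sum_jF_j\le2\lambda H\sqrt T,\qquad T\sum_j\frac{q_j^\pi}{F_j}\le\sqrt T\min\big\{HSA,\lambda\sqrt{H\mathcal C(\pi)}\big\}.$$

Since $H\le\min\{HSA,\sqrt{H\mathcal C(\pi)}\}$, the theorem follows. $\square$

### B.3. The Inflation Factor

*Proof of Corollary 2.* In the MDP of Theorem 4, inflation $\lambda$ implies $R(\pi_0)\le2\lambda H\sqrt T$ and $\max_\pi R(\pi)\le2\lambda H\sqrt{ST}$. That theorem then gives

$$\lambda\ge c\min\{\sqrt L,S^{1/4}\}/\log_2S.$$

If $L\ge\sqrt S$, Theorem 5 matches this bound. Otherwise we use Theorem 7 of Cheng et al. (2026). It states that, with known transitions and independent behavior episodes, a hybrid algorithm achieves (1) against all policies. We invoke it only with a number of episodes that is large compared with $H$ and $S$.

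Run $L$ copies of that algorithm, interleaved as in Weinberger and Ordentlich (2002). Copy $j$ handles the $j$-th episode of every block and receives only that feedback. Its $n\ge T/\sqrt S$ behavior episodes are independent. Summing the $L$ regret bounds replaces $\sqrt T$ in (1) by $L\sqrt n=\sqrt{LT}$. $\square$

**The remaining entries of Table 1.** An on-policy algorithm is also a hybrid algorithm for $L=T$. The On-Policy column therefore follows from Corollaries 1 and 2 and Theorem 5.

For the off-policy MDP entry, let the first action select one of two absorbing states, and use uniform behavior. Repeat the losses from Theorem 1 on all $H$ steps. Both comparators have coverage at most $4H$, and the regret against one of them is $\Omega(H\sqrt{LT})$.

## C. Supporting Lemmas

**Lemma 1** (Shifting smooth noise). *Let $f(z)=16\cos^2(8\pi z)$ on $[-1/16,1/16]$, and zero elsewhere. Let $(\psi_j)$ be finitely many independent draws from $f$. Let $Y$ be independent of them, and let $I$ be a set of indices determined by $Y$. If $P_\theta$ is the law of $(Y,(\psi_j+\theta\mathbf 1\{j\in I\})_j)$, then*

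$$\mathrm{TV}(P_\theta,P_{\theta'})\le26\,|\theta-\theta'|\sqrt{\mathbb E|I|}.$$

*Proof.* The function $\sqrt f$ is absolutely continuous, and its derivative has $L^2$ norm $8\pi<26$. Hence $\|\sqrt f-\sqrt{f(\cdot-\delta)}\|_2\le26|\delta|$.

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over independent coordinates. Apply this conditionally on $Y$ and average. Total variation is at most the Hellinger distance. $\square$

**Lemma 2** (Log-barrier update). *Let $\mathcal Q$ be a compact convex set of nonnegative vectors that contains a positive vector, and let $F_j>0$. Define*

$$\Phi(y)=\max_{q\in\mathcal Q}\Big\{\langle q,y\rangle+\sum_jF_j\ln q_j\Big\},$$

*with maximizer $v$. For $g\ge0$, put $\tilde\ell_j=(F_j/v_j)(e^{g_j/F_j}-1)$. Then*

$$\Phi(y-\tilde\ell)\le\Phi(y)-\sum_jg_j.$$

*Moreover, suppose that $g_j=\ell_j/p$ with probability $pv_j$ and is zero otherwise, where $\ell_j\in[0,1]$ and $pF_j\ge1$. Then $\mathbb E\tilde\ell_j\le\ell_j+1/(pF_j)$.*

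*Proof.* For a positive $q\in\mathcal Q$, write $u_j=q_j/v_j$. First-order optimality gives $\langle q-v,y\rangle\le\sum_jF_j(1-u_j)$. The objective for $y-\tilde\ell$ at $q$ therefore exceeds $\Phi(y)$ by at most

$$\sum_jF_j\big(1-u_je^{g_j/F_j}+\ln u_j\big)\le-\sum_jg_j,$$

where we used $1-w\le-\ln w$.

For the second claim, $\mathbb E\tilde\ell_j=pF_j(e^{\ell_j/(pF_j)}-1)$. Apply $e^u\le1+u+u^2$ on $[0,1]$. $\square$
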